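# Exact Versions of Asymptotic Tests and Multiple Testing without Joint Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample guarantees of multiple permutation tests rest on joint exchangeability. Without it, the usual choice is between a Bonferroni adjustment, which ignores dependence, and a covariance-based calibration, which is justified only asymptotically. We show that this choice can be avoided.

For independent i.i.d. samples, consider a null hypothesis under which countably many bounded statistics have mean zero. We turn a given test into a randomized test whose size is exactly $\alpha$ for every sample size and every null distribution. The two tests agree asymptotically wherever the given test satisfies an explicit regularity condition and, under the null, has limiting size $\alpha$. For one-sided asymptotically linear tests, we obtain a necessary and sufficient condition for such an exact version to exist at a given null distribution, for any null hypothesis.

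As a consequence, multiple contrast tests with a fixed number of hypotheses and asymptotically linear estimators can be given finite-sample strong control of the family-wise error rate under marginal exchangeability alone, without changing their decisions in the limit. Singular covariance matrices and weighted chi-squared limits are allowed. Likewise, any fixed family of exact, asymptotically linear p-values can be combined with finite-sample control and the limiting decisions of the oracle min-p procedure. These equivalences hold pointwise and under contiguous alternatives. For bounded data, we also give an explicit exact maximum test in increasing dimension.

## 1 Introduction

A studentized permutation test carries two guarantees. It is exact if the groups have the same distribution, and it is asymptotically valid if they only share the parameter of interest [9, 17, 22].

Both guarantees are harder to obtain for several hypotheses. Permuting changes the dependence between the test statistics, and studentization does not undo this. Chung and Romano [10] solved the problem by prepivoting, which requires nested resampling; see also Fogarty [12]. Munko and Sattler [21] recover the joint limit more cheaply by correcting the covariance matrix of the permuted estimator. Their finite-sample result needs a joint invariance condition and applies in special cases. They also name weighted chi-squared limits and increasing dimension as open directions.

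The finite-sample theory in these papers, like that of the Westfall–Young method [11, 24, 29, 30], relies on *joint* invariance. This does not follow from the individual hypotheses. A treatment may leave the distribution of every endpoint unchanged and still change their correlations, and the permutation test can then exceed its level [16]. Holm's procedure [15], applied to separate permutation p-values, remains valid in this situation. However, it gives up the gain from dependence that motivates joint calibration [20].

We prove that the finite-sample guarantee of Holm's procedure and the limiting decisions of a jointly calibrated procedure can be had together. This follows from a general result on exact tests that uses no invariance. For independent i.i.d. samples, and allowing randomized tests, we obtain the following.

- For a null hypothesis defined by countably many bounded statistics of mean zero, every suitably regular test of limiting size $\alpha$ has an asymptotically equivalent version of size exactly $\alpha$. One construction works at all points of regularity simultaneously (Theorem 1).
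- For an arbitrary null hypothesis, a one-sided asymptotically linear test has an exact version at a given null distribution if and only if its influence function lies in a certain closed subspace (Theorem 2).
- Regular closed testing procedures for finitely many such hypotheses can be given finite-sample strong control of the family-wise error rate (FWER) without changing their limiting decisions (Theorem 3). This applies to multiple contrast tests under marginal exchangeability, and to arbitrary exact p-values that are asymptotically linear.
- For $B$ bounded observations of dimension up to $\exp(B^{1/11})$, there is an explicit exact version of the Gaussian maximum test. The equivalence is uniform over null and nearby distributions with variances bounded away from zero (Theorem 4).

The closest earlier result in spirit is due to Romano and Wolf [23], who constructed conservative, asymptotically efficient intervals for a bounded mean. Conservative nonasymptotic resampling thresholds for many means are given in [1]. We ask for size exactly $\alpha$ and treat general statistics, which need not be bounded.

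Our proofs combine several known ideas. Exact tests without Neyman structure were constructed in exponential families by Wijsman [31] and Linnik [18]. Hoeffding [14] identified leave-one-out sums as the symmetric unbiased estimators of zero under moment constraints. We insert into such a sum the solution of Stein's equation [2, 13, 26]. We also use a small pilot sample, as in adaptive estimation [4], and the conversion of bounded variables into coin tosses, as in [25].

Section 2 develops the general method, Section 3 applies it, and Section 4 discusses its limits. All proofs are in Appendix A.

## 2 Methodology

After fixing notation, we construct an exact test for sums of bounded vectors. We then extend it to general tests and to multiple testing procedures.

### 2.1 Notation

**Testing problem.** We observe $k$ independent samples $X_{i1},\dots,X_{in_i}$, where sample $i$ is i.i.d. with law $P_i$ on a measurable space. Write $P=(P_1,\dots,P_k)$, $\mathbf n=(n_1,\dots,n_k)$ and $n=\sum_i n_i$. Fix $\kappa_1,\dots,\kappa_k>0$ with sum one. A sequence of size vectors is *admissible* if $n\to\infty$ and $n_i/n\to\kappa_i$ for all $i$.

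A *test* $\varphi$ consists of a measurable $[0,1]$-valued function $\varphi_{\mathbf n}$ of the data for each $\mathbf n$. Its value is the conditional probability of rejection, so Monte Carlo tests are included. One admissible sequence is fixed as the actual sample sizes, and along it we write $\varphi_n$.

Fix $\alpha\in(0,1)$ and put $\bar\alpha=\min\{\alpha,1-\alpha\}$. Tests $\psi_n$ are *exact on* a set $\mathcal H$ if
$$\mathrm E_P\psi_n=\alpha\qquad\text{for all }P\in\mathcal H\text{ and all }n.$$
Two tests are *equivalent at* $P$ if $\mathrm E_P|\psi_n-\varphi_n|\to0$. Since tests are bounded, equivalence carries over to all contiguous alternatives. Equivalent tests therefore have the same limiting local power.

**Kernels.** A *kernel* $g$ is a bounded measurable function of $d_i\ge0$ observations from each group $i$. Its expectation is denoted by $Pg$. A set $\mathcal G$ of kernels defines the null hypothesis
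$$\mathcal H(\mathcal G)=\{P: Pg=0\text{ for all }g\in\mathcal G\}.$$

**Example 1 (Marginal exchangeability).** Let $I\subset\{1,\dots,k\}$, and let $T$ map an observation to a space with a countably generated $\sigma$-field. For instance, $T$ may select one endpoint. Consider the hypothesis that the variables $T(X_{i1})$, $i\in I$, have the same law. It equals $\mathcal H(\mathcal G)$ for the countable set of kernels
$$\mathbb 1\{T(X_{i1})\in C\}-\mathbb 1\{T(X_{i'1})\in C\},\qquad i,i'\in I,\tag{1}$$
where $C$ runs through a countable generating algebra. No moment condition on the data is involved.

**Remark 1 (Conditioning does not help).** Take two groups and two binary endpoints, and suppose that each endpoint has the same law in both groups. The cell probabilities are
$$s_i,\quad a-s_i,\quad b-s_i,\quad 1-a-b+s_i,\qquad i=1,2.$$
These are eight pairwise non-proportional affine functions of $(a,b,s_1,s_2)$. By unique factorization, two data sets have proportional null likelihoods only if all their cell counts agree. Any statistic that is sufficient under the null is thus sufficient in the full model, and a test with conditional size $\alpha$ given such a statistic has power $\alpha$ everywhere. In particular, no invariance argument produces a useful exact test of this intersection.

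**Influence functions.** Let $\mathbb L_P$ be the Hilbert space of tuples $f=(f_1,\dots,f_k)$ with $P_if_i=0$ and $\|f\|^2=\sum_i\kappa_i^{-1}P_if_i^2<\infty$. Put
$$G_{\mathbf n}f=\sqrt n\sum_{i=1}^k\frac1{n_i}\sum_{j=1}^{n_i}f_i(X_{ij}),$$
so that $G_{\mathbf n}f\xrightarrow{d}\mathcal N(0,\|f\|^2)$. We use the same notation for vector-valued $f$. The influence function $\dot g\in\mathbb L_P$ of a kernel has components
$$\dot g_i(x)=\sum_{j=1}^{d_i}\big(\mathrm E_P[g\mid X_{ij}=x]-Pg\big).$$
We denote by $\mathbb S_P(\mathcal G)$ the closed linear span of $\{\dot g:g\in\mathcal G\}$.

**Example 1 (continued).** Let $Q$ be the common law under the hypothesis. The influence function of (1) has $v\circ T$ in position $i$ and $-v\circ T$ in position $i'$, where $v=\mathbb 1_C-Q(C)$. These functions $v$ span a dense subspace of the centered functions in $L^2(Q)$. Hence
$$\mathbb S_P(\mathcal G)=\Big\{f\in\mathbb L_P:\ f_i=v_i\circ T\text{ for }i\in I,\ \ \sum_{i\in I}v_i=0,\ \ f_i=0\text{ for }i\notin I\Big\}.\tag{2}$$

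**Definition 1.** Let $\mathbb S$ be a closed subspace of $\mathbb L_P$. A test $\varphi$ is *$\mathbb S$-regular at $P$* if, for every $\varepsilon>0$, there are $r\in\mathbb N$, $f\in\mathbb S^r$ and a Lipschitz function $h:\mathbb R^r\to[0,1]$ such that
$$\limsup\ \mathrm E_P|\varphi_{\mathbf n}-h(G_{\mathbf n}f)|\le\varepsilon$$
along every admissible sequence. For $\mathbb S=\mathbb L_P$, we simply call $\varphi$ *regular at $P$*.

Here $f$ and $h$ may depend on $P$ and need not be known, and no rate is required. The next lemma verifies the definition in all our applications.

**Lemma 1.** *Let $f$ be a $k$-tuple of centered, square-integrable functions with values in a separable Hilbert space, whose coordinates in an orthonormal basis belong to $\mathbb S$. Let $Z$ be the Gaussian limit of $G_{\mathbf n}f$, and let $C$ be a Borel set with $\Pr(Z\in\partial C)=0$. Suppose that, along every admissible sequence, the decision of $\varphi$ equals $\mathbb 1\{G_{\mathbf n}f+o_P(1)\in C\}$ with probability tending to one. Then $\varphi$ is $\mathbb S$-regular at $P$, and $\mathrm E_P\varphi_n\to\Pr(Z\in C)$.*

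### 2.2 An exact test for sums of bounded vectors

Let $\xi_1,\dots,\xi_B$ be vectors in $\mathbb R^r$ with $\|\xi_b\|\le\beta$ in some norm, and set
$$S=\sum_b\xi_b,\qquad V=\sum_b\xi_b\xi_b',\qquad V_b=V-\xi_b\xi_b'.$$
Let $h:\mathbb R^r\to[0,1]$ be three times continuously differentiable, with
$$|D^jh(x)[u,\dots,u]|\le M_j\|u\|^j,\qquad j=1,2,3.$$
We think of $h(S)$ as a smoothed asymptotic test. For $Z_V\sim\mathcal N_r(0,V)$, define
$$\mu(V)=\mathrm Eh(Z_V),\qquad a(x,V)=\int_0^1\mathrm E\,\nabla h\big(tx+\sqrt{1-t^2}\,Z_V\big)\,dt.$$
Thus $\mu(V)$ is the size predicted by the Gaussian approximation. The matrix $V$ may be singular. Finally, put
$$\lambda(s)=\min\Big\{\frac\alpha s,\frac{1-\alpha}{1-s}\Big\}\quad(s\in[0,1]),\qquad \eta=\frac{B\beta^3}2\Big(M_3+\frac{M_1M_2}{\bar\alpha}\Big),$$
with $1/0=\infty$, and
$$\psi=\alpha+\frac1{1+\eta/\bar\alpha}\sum_{b=1}^B\lambda\big(\mu(V_b)\big)\,\xi_b'\,a(S-\xi_b,V_b).\tag{3}$$

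**Proposition 1.** *For all vectors with $\|\xi_b\|\le\beta$, we have $\psi\in[0,1]$ and*
$$|h(S)-\psi|\le\frac{|\mu(V)-\alpha|+2\eta}{\bar\alpha},\qquad \big(h(S)-\psi\big)^+\le\frac{(\mu(V)-\alpha)^++2\eta}{\bar\alpha}.\tag{4}$$
*If the $\xi_b$ are independent with mean zero, then $\mathrm E\psi=\alpha$.*

Exactness holds because each $\xi_b$ in (3) is multiplied by a function of the other vectors. This uses only the means of the coordinates, so their joint law is unrestricted. Stein's identity shows that (3) is close to a number in $[0,1]$ for every possible data set, which allows us to use it as a test.

### 2.3 Exact versions of general tests

Our main result removes the smoothness of $h$, the boundedness of the test statistic, and the need to know its influence function.

**Theorem 1.** *Let $\mathcal G$ be a countable set of kernels and let $\varphi$ be any test. There are tests $\psi_n$, exact on $\mathcal H(\mathcal G)$, such that the following holds for every $P$.*

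1. *If $P\notin\mathcal H(\mathcal G)$ and $\varphi$ is regular at $P$, then $\psi_n$ and $\varphi_n$ are equivalent at $P$.*
2. *If $P\in\mathcal H(\mathcal G)$, $\varphi$ is $\mathbb S_P(\mathcal G)$-regular at $P$, and $\limsup\mathrm E_P\varphi_n\le\alpha$, then $\mathrm E_P(\varphi_n-\psi_n)^+\to0$. If in addition $\mathrm E_P\varphi_n\to\alpha$, then $\psi_n$ and $\varphi_n$ are equivalent at $P$.*

The first part matters when $\varphi$ tests a larger hypothesis, such as equality of means. If the means agree and the distributions differ, then $\psi_n$ inherits the asymptotic validity of $\varphi_n$. Hence $\psi_n$ has both guarantees of a studentized permutation test.

The restriction to $\mathbb S_P(\mathcal G)$ in the second part cannot be dropped. Let $z=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *Let $\mathcal H$ be any set of $k$-tuples of distributions, and let $\mathcal G_{\mathcal H}$ consist of all kernels with mean zero throughout $\mathcal H$. For $P\in\mathcal H$ and $f\in\mathbb L_P$ with $\|f\|=1$, the following are equivalent.*

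1. *There are tests $\psi_n$ that are exact on $\mathcal H$ and equivalent at $P$ to $\mathbb 1\{G_{\mathbf n}f>z\}$.*
2. *$f\in\mathbb S_P(\mathcal G_{\mathcal H})$.*

*For any tests as in the first statement, $f$ belongs to $\mathbb S_P(\{\psi_n-\alpha\}_n)$.*

The directions in which exact tests exist thus form a closed linear space, which does not depend on $\alpha$. By Theorem 1, every test of limiting size $\alpha$ that is regular with respect to this space has an exact version at $P$ as well. This is why exactness of the individual tests leads to exactness of their joint calibration.

### 2.4 Multiple tests

Fix $L$ and countable sets of kernels $\mathcal G_1,\dots,\mathcal G_L$. Put $\mathcal E_\ell=\mathcal H(\mathcal G_\ell)$, and $\mathcal G_{\mathcal T}=\bigcup_{\ell\in\mathcal T}\mathcal G_\ell$ for nonempty $\mathcal T\subset\{1,\dots,L\}$.

Consider a closed testing procedure [19] with possibly randomized local decisions $\delta_{\mathcal T}\in\{0,1\}$. Its local tests are $\varphi_{\mathcal T}=\mathrm E[\delta_{\mathcal T}\mid\text{data}]$, and it rejects the set
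$$R=\{\ell:\delta_{\mathcal T}=1\text{ for all }\mathcal T\ni\ell\}.$$
Single-step and step-down maximum tests have this form.

**Theorem 3.** *There is a randomized procedure with rejection set $R^*\subset R$ such that, for every $n$ and every $P$,*
$$\Pr\nolimits_P\big(\text{some }\ell\text{ with }P\in\mathcal E_\ell\text{ belongs to }R^*\big)\le\alpha.\tag{5}$$
*Moreover, $\Pr_P(R^*\ne R)\to0$ at every $P$ with the following two properties:*

1. *Every $\varphi_{\mathcal T}$ is regular at $P$.*
2. *Whenever $P\in\bigcap_{\ell\in\mathcal T}\mathcal E_\ell$, the test $\varphi_{\mathcal T}$ is $\mathbb S_P(\mathcal G_{\mathcal T})$-regular at $P$ and $\limsup\mathrm E_P\varphi_{\mathcal T}\le\alpha$.*

*The convergence also holds under alternatives contiguous to such a $P$.*

## 3 Examples

### 3.1 Multiple contrast tests under marginal exchangeability

For each $\ell\le L$, choose groups $I_\ell$ and a map $T_\ell$ as in Example 1. Let $Q_{\ell i}$ be the law of $T_\ell(X_{i1})$, and let $\widehat\vartheta_{\ell i}$ estimate a parameter $\vartheta_\ell(Q_{\ell i})$ in a separable Hilbert space. Take bounded linear maps $H_{\ell i}$ into a separable Hilbert space with $\sum_{i\in I_\ell}H_{\ell i}=0$, and set
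$$\theta_\ell=\sum_{i\in I_\ell}H_{\ell i}\vartheta_\ell(Q_{\ell i}),\qquad\widehat\theta_\ell=\sum_{i\in I_\ell}H_{\ell i}\widehat\vartheta_{\ell i}.$$
The parameter hypothesis $\mathcal H_{0,\ell}:\theta_\ell=0$ contains the hypothesis of marginal exchangeability,
$$\mathcal E_\ell:\ Q_{\ell i}\text{ is the same for all }i\in I_\ell.$$
As in [21], the test statistics have the form $W_\ell=w_\ell(\sqrt n\,\widehat\theta_\ell,\widehat\Gamma)$, with measurable $w_\ell$ and a nuisance estimator $\widehat\Gamma$ in a metric space. The local decisions are
$$\delta_{\mathcal T}=\mathbb 1\{W_\ell>\widehat c_{\ell,\mathcal T}\text{ for some }\ell\in\mathcal T\}.$$

**Assumption 1.** Under $P$, the following holds along every admissible sequence.

1. **Asymptotic linearity:** With centered, square-integrable functions $u_{\ell,Q}$,
$$\widehat\vartheta_{\ell i}=\vartheta_\ell(Q_{\ell i})+\frac1{n_i}\sum_{j}u_{\ell,Q_{\ell i}}\big(T_\ell(X_{ij})\big)+o_P(n^{-1/2}).$$
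We write $(Z_\ell)_\ell$ for the resulting Gaussian limit of $\sqrt n(\widehat\theta_\ell-\theta_\ell)_\ell$.
2. **Test statistics:** $\widehat\Gamma$ converges in probability to a constant $\Gamma$. If $\theta_\ell=0$, then $w_\ell$ is continuous at $(x,\Gamma)$ for all $x$ in the support of $Z_\ell$. If $\theta_\ell\neq0$, then $W_\ell\xrightarrow{P}\infty$ or $W_\ell\xrightarrow{P}-\infty$.
3. **Critical values:** $\widehat c_{\ell,\mathcal T}\xrightarrow{P}c_{\ell,\mathcal T}\in\mathbb R$. If $\theta_\ell=0$, the law of $w_\ell(Z_\ell,\Gamma)$ has no atom at $c_{\ell,\mathcal T}$.
4. **Asymptotic level:** If $\theta_\ell=0$ for all $\ell\in\mathcal T$, then
$$\Pr\big(w_\ell(Z_\ell,\Gamma)>c_{\ell,\mathcal T}\text{ for some }\ell\in\mathcal T\big)\le\alpha.$$

**Corollary 1.** *There is a procedure $R^*$ that satisfies (5) for all sample sizes and all $P$, and for which $\Pr_P(R^*\neq R)\to0$ at every $P$ satisfying Assumption 1. At these $P$, it also controls the FWER for $\mathcal H_{0,1},\dots,\mathcal H_{0,L}$ asymptotically.*

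*Furthermore, for each $\mathcal T$ there are tests that are exact on $\bigcap_{\ell\in\mathcal T}\mathcal E_\ell$. They are equivalent to $\varphi_{\mathcal T}$ at every $P$ satisfying Assumption 1, provided that item 4 holds with equality for $\mathcal T$ if $P$ lies in this intersection.*

The corollary covers means, covariances, quantiles and restricted mean survival times under the usual conditions for asymptotic linearity. It allows Dunnett-type, Tukey-type and grand-mean contrasts, with Wald-type or ANOVA-type statistics. The critical values may come from the covariance-corrected permutation method of [21], whenever that method is consistent and the limiting quantiles are unique. The guarantee (5) does not restrict the dependence between different $T_\ell$, which may change from group to group.

Infinite-dimensional parameters are included. For mean functions or kernel mean embeddings, $W_\ell=n\|\widehat\theta_\ell\|^2$ has a weighted chi-squared null limit, and the corollary applies to any critical values satisfying items 3 and 4.

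### 3.2 Arbitrary exact p-values

The individual tests need not be permutation tests. Let $\mathcal H_1,\dots,\mathcal H_L$ be arbitrary hypotheses. For each $\ell$, let $p_\ell$ be a possibly randomized p-value that is uniform under $\mathcal H_\ell$ for all sample sizes. All p-values are computed from the same data.

**Assumption 2.** Under $P$, each $\ell$ satisfies one of the following along all admissible sequences.

1. **Asymptotic linearity:** $\Phi^{-1}(1-p_\ell)=G_{\mathbf n}f_\ell+o_P(1)$ for some $f_\ell\in\mathbb L_P$ with $\|f_\ell\|=1$.
2. **Divergence:** $p_\ell\xrightarrow{P}0$, or $p_\ell\xrightarrow{P}1$.

Let $\mathcal T_0$ collect the indices of the first kind. Let $t_{\mathcal T}(P)$ be the $\alpha$-quantile of the limit law of $\min_{\ell\in\mathcal T\cap\mathcal T_0}p_\ell$, with $t_{\mathcal T}(P)=\alpha$ if this index set is empty. The *oracle min-p procedure* is the closed procedure with local decisions $\mathbb 1\{\min_{\ell\in\mathcal T}p_\ell\le t_{\mathcal T}(P)\}$. It uses the true limiting dependence between the p-values.

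**Corollary 2.** *There is a procedure, not depending on $P$, that controls the FWER for $\mathcal H_1,\dots,\mathcal H_L$ strongly at level $\alpha$ for all sample sizes. At every $P$ satisfying Assumption 2, it coincides with the oracle min-p procedure with probability tending to one.*

Two-sided tests are covered by listing both $p_\ell$ and $1-p_\ell$. The procedure learns the dependence by evaluating the p-values on subsamples, so it needs the raw data.

### 3.3 Mann–Whitney effects

Sometimes the parameter hypothesis itself has the form $\mathcal H(\mathcal G)$. For two real-valued samples, take the single kernel
$$g=\mathbb 1\{X_{11}<X_{21}\}+\tfrac12\mathbb 1\{X_{11}=X_{21}\}-\tfrac12.$$
Then $Pg=0$ is the nonparametric Behrens–Fisher hypothesis. The studentized permutation test [22] is guaranteed to be exact on the subset where $P_1=P_2$.

Suppose that $\|\dot g\|>0$. The Brunner–Munzel statistic [6] equals $G_{\mathbf n}\dot g/\|\dot g\|+o_P(1)$ if $Pg=0$, and it diverges otherwise. Lemma 1 and Theorem 1 therefore give a test of size exactly $\alpha$ on the entire hypothesis $Pg=0$. It is equivalent to the Brunner–Munzel test at every $P$ with $\|\dot g\|>0$.

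### 3.4 Increasing dimension

For bounded data, Proposition 1 can be used directly. Let $Y_1,\dots,Y_B$ be i.i.d. in $[-1,1]^L$, with $B,L\ge2$, sample mean $\bar Y$ and covariance matrix $\Sigma$. For example, $Y_b$ may contain $L$ contrasts of bounded endpoints, computed from the $b$th block of a design with a fixed allocation ratio. Let $c(\Sigma)$ be the $(1-\alpha)$-quantile of $\|Z_\Sigma\|_\infty$.

Put $\Lambda=\log(2L)$, $t=B^{-1/14}$ and $B_0=\lfloor B^{5/7}\rfloor$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$h_c(x)=\chi\Big(\frac1\Lambda\log\sum_{\ell=1}^L2\cosh\frac{\Lambda x_\ell}t-\frac ct\Big),\qquad\mu_c(V)=\mathrm Eh_c(Z_V).$$
Let $\widehat c$ be the smallest solution of $\mu_c(\widehat\Sigma)=\alpha$, where $\widehat\Sigma=B_0^{-1}\sum_{b\le B_0}Y_bY_b'$. Let $\psi$ be the test (3) for the function $h_{\widehat c}$ and the vectors $\xi_b=\sqrt B\,Y_b/(B-B_0)$, $b>B_0$. Here we use the maximum norm, $\beta=\sqrt B/(B-B_0)$, and the smallest valid constants $M_j$.

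**Theorem 4.** *For all $B$ and $L$, we have $\mathrm E\psi=\alpha$ whenever $\mathrm EY_1=0$. If $B\to\infty$ and $\log L\le B^{1/11}$, then, for each fixed $\sigma>0$,*
$$\mathrm E\big|\psi-\mathbb 1\{\sqrt B\|\bar Y\|_\infty>c(\Sigma)\}\big|\to0$$
*uniformly over all laws on $[-1,1]^L$ with $\min_\ell\Sigma_{\ell\ell}\ge\sigma^2$ and $\|\mathrm EY_1\|_\infty\le B^{-1/4}$.*

There is no condition on the rank or the eigenvalues of $\Sigma$. We have not optimized the exponent $1/11$.

## 4 Discussion

In the regular problems studied here, joint exchangeability is not needed to combine finite-sample FWER control with the limiting decisions of a dependence-adjusted procedure. It is enough that each hypothesis supplies bounded statistics of mean zero whose influence functions span the directions that its test uses. Theorem 2 shows that this requirement is also necessary for exact one-sided tests.

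The results have several limits. The tests are randomized, and they are not permutation tests; Remark 1 explains why they cannot be in general. Theorems 1–3 give no rate of convergence, and the construction behind them is an existence proof rather than a practical algorithm. Even the explicit test (3) may be shrunk substantially towards $\alpha$ in small samples. We report no simulations and make no claim about small-sample power.

For unbounded means, the finite-sample guarantee concerns the hypotheses $\mathcal E_\ell$, and the guarantee for equal means remains asymptotic. The Bahadur–Savage phenomenon [3] makes this unavoidable without further assumptions.

It remains open how quickly an exact test can approach a given asymptotic test. It would also be useful to extend the necessity part of Theorem 2 to tests whose limiting power function has zero gradient at the null, such as two-sided and quadratic tests.

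## Appendix A: Proofs

We use the following elementary fact twice. If $x\in[-e,1+e]$ with $e\ge0$, then
$$x^*:=\alpha+\frac{x-\alpha}{1+e/\bar\alpha}\in[0,1]\qquad\text{and}\qquad|x^*-x|\le e/\bar\alpha.\tag{6}$$
Both claims follow from $-\alpha(1+e/\bar\alpha)\le x-\alpha\le(1-\alpha)(1+e/\bar\alpha)$.

### Proof of Lemma 1

For $s>0$, the function $h(y)=\min\{1,\operatorname{dist}(y,C^c)/s\}$ is Lipschitz. It differs from $\mathbb 1_C$ only on the closed $s$-neighborhood of $\partial C$. By Jensen's inequality and the portmanteau theorem,
$$\limsup\mathrm E_P|\varphi_{\mathbf n}-h(G_{\mathbf n}f)|\le\Pr(\operatorname{dist}(Z,\partial C)\le s),$$
and the right side tends to zero as $s\downarrow0$.

Now replace $f$ by its projection on the first $r$ coordinates. This changes $G_{\mathbf n}f$ by a term with limiting second moment $\sum_{a>r}\|f^{(a)}\|^2$, which tends to zero as $r\to\infty$. Choosing first $s$ and then $r$ proves regularity. The limit of $\mathrm E_P\varphi_n$ follows from the portmanteau theorem. ∎

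### Proof of Proposition 1

Fix the vectors $\xi_b$. Until the last paragraph, expectations refer only to auxiliary Gaussian variables. Put $N_t=tS+\sqrt{1-t^2}\,Z_V$. Gaussian integration by parts gives, for $0<t<1$,
$$\frac d{dt}\mathrm Eh(N_t)=\mathrm E\,Dh(N_t)[S]-t\,\mathrm E\operatorname{tr}\big(V\nabla^2h(N_t)\big).$$
Integrating over $t$ and inserting the definitions of $S$ and $V$ yields
$$h(S)-\mu(V)=\sum_b\Big(\xi_b'a(S,V)-\int_0^1t\,\mathrm E\,D^2h(N_t)[\xi_b,\xi_b]\,dt\Big).$$
By Taylor's theorem, the $b$th summand differs from $\xi_b'a(S-\xi_b,V)$ by at most $\int_0^1\frac12t^2M_3\beta^3\,dt=M_3\beta^3/6$.

Next, $Z_V$ has the law of $Z_{V_b}+\zeta\xi_b$ with an independent standard normal $\zeta$. Expanding in $\zeta$ and using $\mathrm E\zeta=0$ gives
$$\big|\xi_b'a(S-\xi_b,V)-\xi_b'a(S-\xi_b,V_b)\big|\le\int_0^1\tfrac12(1-t^2)M_3\beta^3\,dt=\frac{M_3\beta^3}3$$
and $|\mu(V)-\mu(V_b)|\le M_2\beta^2/2$. In particular,
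$$\Big|\sum_b\xi_b'a(S-\xi_b,V_b)-\big(h(S)-\mu(V)\big)\Big|\le\frac{BM_3\beta^3}2.$$

The function $\lambda$ takes values in $(0,1]$ and is $(1/\bar\alpha)$-Lipschitz. Also $|\xi_b'a(\cdot,\cdot)|\le M_1\beta$. Writing $\Delta$ for the sum in (3), we obtain
$$|\alpha+\Delta-y|\le\eta,\qquad\text{where }y=\alpha+\lambda(\mu(V))\big(h(S)-\mu(V)\big).$$
Abbreviate $\mu=\mu(V)$. There are two cases.

- If $\mu\ge\alpha$, then $y=(\alpha/\mu)h(S)$, so $0\le h(S)-y\le(\mu-\alpha)/\alpha$.
- If $\mu\le\alpha$, then $1-y=\frac{1-\alpha}{1-\mu}(1-h(S))$, so $0\le y-h(S)\le(\alpha-\mu)/(1-\alpha)$.

In both cases $y\in[0,1]$. Applying (6) to $x=\alpha+\Delta$ shows that $\psi\in[0,1]$ and $|\psi-y|\le2\eta/\bar\alpha$. This proves (4).

Finally, let the $\xi_b$ be independent and centered. Since $\xi_b$ is independent of $(S-\xi_b,V_b)$, every summand in (3) has mean zero. ∎

### Block statistics

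The proof of Theorem 1 applies Proposition 1 to averages of kernels over blocks of observations. Let $g$ be a vector of $r$ kernels whose Euclidean norm is bounded by $K$. We pad kernels with unused arguments when necessary, which changes neither $Pg$ nor $\dot g$.

Given a data set of size $\mathbf n$, form $B=\lfloor n^{9/10}\rfloor$ disjoint blocks, each with $\nu_i=\lfloor n_i/B\rfloor$ observations from group $i$. Let $U_b$ be the average of $g$ over all ordered selections of distinct arguments from block $b$. Set $U_b=0$ if the block is too small. Define
$$\xi_b=\frac{\sqrt n}BU_b,\qquad\beta=\frac{\sqrt n}BK,\tag{7}$$
and let $S$ and $V$ be as in Section 2.2. If $Pg=0$, the $\xi_b$ are independent and centered. Moreover, $B\beta^3=O(n^{-3/10})$.

**Lemma 2.** *Let $\Sigma_P$ be the Gram matrix of the coordinates of $\dot g$ in $\mathbb L_P$, and let $F$ be bounded and continuous. Along every admissible sequence, uniformly in all $P$ with $Pg=0$,*
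$$\mathrm E_P\|S-G_{\mathbf n}\dot g\|^2\to0,\qquad\mathrm E_P\|V-\Sigma_P\|\to0,\qquad\mathrm E_PF(S)-\mathrm EF(Z_{\Sigma_P})\to0.$$

*Proof.* The Hoeffding decomposition of a multi-sample U-statistic [27, Chapters 11–12] gives
$$U_b=\sum_i\frac1{\nu_i}\sum_{j\text{ in block }b}\dot g_i(X_{ij})+e_b,\qquad\mathrm E_Pe_b=0,\qquad\mathrm E_P\|e_b\|^2\le\frac C{\min_i\nu_i^2}.$$
Here $C$ depends only on $K$ and the degrees of $g$. The $e_b$ are independent, so their contribution to $S$ has second moment at most $Cn/(B\min_i\nu_i^2)=O(n^{-1/10})$.

The linear terms average $\dot g_i$ over $B\nu_i$ of the $n_i$ observations, and $B\nu_i/n_i\to1$. For nested i.i.d. samples of sizes $q\le q'$, the sample means of a function $v$ satisfy
$$\operatorname{Var}(\bar v_q-\bar v_{q'})=(1/q-1/q')\operatorname{Var}v.\tag{8}$$
Since $\dot g$ is bounded uniformly in $P$, the first claim follows.

Consequently, $\mathrm E_PV-\Sigma_P=\operatorname{Cov}_P(S)-\Sigma_P\to0$ uniformly. In the Frobenius norm, $\mathrm E_P\|V-\mathrm E_PV\|^2\le B\beta^4\to0$. This proves the second claim.

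For the third, let $P$ vary arbitrarily with $n$. The matrices $\Sigma_P$ are bounded, so every subsequence has a further subsequence on which they converge to some $\Sigma$. There, $S\xrightarrow{d}Z_\Sigma$ by Lyapunov's theorem and $B\beta^3\to0$. Both expectations then converge to $\mathrm EF(Z_\Sigma)$. ∎

### Proof of Theorem 1

Write $\mathcal H=\mathcal H(\mathcal G)$. We use $\mathrm E_{\mathbf n}$ for the expectation under $P$ of a statistic computed from a data set of size $\mathbf n$.

**Step 1: Splitting the data.** Put $N=\lfloor n^{1/4}\rfloor$ and form three disjoint samples.

- The *main sample* consists of the first $n_i'=n_i-3N^2$ observations of each group.
- The *selection sample* consists of $N$ disjoint data sets, each of size $\mathbf m=(\lceil\kappa_iN\rceil)_i$.
- The *detection sample* consists of $2N$ disjoint data sets, each with $N$ observations per group.

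For the finitely many $n$ with $\min_in_i'<1$, set $\psi_n=\alpha$. Both $\mathbf n'$ and $\mathbf m$ are admissible. By (8), $G_{\mathbf n'}f-G_{\mathbf n}f\to0$ in $L^2$ for every $f\in\mathbb L_P$. Hence, whenever $\varphi$ is regular at $P$,
$$\mathrm E_P|\varphi_{\mathbf n'}-\varphi_n|\to0,\tag{9}$$
where $\varphi_{\mathbf n'}$ is evaluated on the main sample.

**Step 2: A countable list of candidates.** For each $r$, choose a countable set of $C^3$ functions $\mathbb R^r\to[0,1]$ with bounded derivatives that is dense, for locally uniform convergence, among the Lipschitz functions $\mathbb R^r\to[0,1]$. Such a set exists by mollification and separability.

Enumerate all pairs $(g^{(j)},h_j)$ in which $h_j$ is one of these functions on some $\mathbb R^r$, and $g^{(j)}$ is an $r$-vector of finite rational linear combinations of elements of $\mathcal G$. Let $S_j$, $V^{(j)}$, $\mu_j$ and $\eta_j$ be the corresponding quantities from (7) and Section 2.2. Put $t_j=h_j(S_j)$.

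For fixed $j$ and $j'$, the following three quantities tend to zero, where $\eta_j$ is computed for size $\mathbf n'$:
$$\sup_{P\in\mathcal H}\Big|\mathrm E_{\mathbf n'}|t_j-t_{j'}|-\mathrm E_{\mathbf m}|t_j-t_{j'}|\Big|,\qquad\sup_{P\in\mathcal H}\mathrm E_{\mathbf n'}\big|\mu_j(V^{(j)})-\mathrm E_{\mathbf n'}t_j\big|,\qquad\eta_j.\tag{10}$$
For the first, apply Lemma 2 to the stacked kernel $(g^{(j)},g^{(j')})$ along both sequences. For the second, both terms approach $\mu_j(\Sigma_P)$ by Lemma 2 and the uniform continuity of $\mu_j$. The third follows from $B\beta^3\to0$.

We can therefore choose deterministic integers $J_n\to\infty$, with $1\le J_n\le N^{1/4}$, so slowly that the maximum $\gamma_n$ of the quantities (10) over $j,j'\le J_n$ tends to zero. This choice does not depend on $P$.

**Step 3: Selecting a candidate.** Define $\rho_{\mathbf n}(j)=\mathrm E_{\mathbf n}|\varphi_{\mathbf n}-t_j|$. Let $\widehat\rho(j)$ be the average of $|\varphi_{\mathbf m}-t_j|$ over the $N$ data sets of the selection sample, and let $\hat\jmath$ be its smallest minimizer over $j\le J_n$. Since $\mathrm E_P|\widehat\rho(j)-\rho_{\mathbf m}(j)|\le N^{-1/2}$,
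$$\mathrm E_P\,\rho_{\mathbf m}(\hat\jmath)\le\min_{j\le J_n}\rho_{\mathbf m}(j)+2J_nN^{-1/2}.\tag{11}$$
Let $\widetilde\psi$ be the test (3) for candidate $\hat\jmath$, evaluated on the main sample. Conditioning on the selection sample and applying Proposition 1 gives
$$\mathrm E_P\widetilde\psi=\alpha\qquad\text{for all }P\in\mathcal H.\tag{12}$$

Now let $P$ satisfy the conditions of part 2, and fix $\varepsilon>0$. Take $f$ and $h$ from Definition 1 with tolerance $\varepsilon/2$. We make three replacements:

- Replace $f$ by the influence function $\dot g$ of a vector of rational combinations from $\mathcal G$. These are dense in $\mathbb S_P(\mathcal G)^r$.
- Replace $G_{\mathbf n}\dot g$ by the block sum $S$, using Lemma 2.
- Replace $h$ by a function from the dense set, using the tightness of $S$.

Since $h$ is Lipschitz, the total limiting cost can be kept below $\varepsilon/2$. Hence some fixed index $j^*$ satisfies $\limsup\rho_{\mathbf n}(j^*)\le\varepsilon$ along every admissible sequence.

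Once $J_n\ge j^*$, the triangle inequality and (10) give, for all $j\le J_n$,
$$\rho_{\mathbf n'}(j)\le\rho_{\mathbf n'}(j^*)+\mathrm E_{\mathbf n'}|t_j-t_{j^*}|\le\rho_{\mathbf n'}(j^*)+\gamma_n+\rho_{\mathbf m}(j)+\rho_{\mathbf m}(j^*).$$
Together with (11), this yields $\limsup\mathrm E_P\rho_{\mathbf n'}(\hat\jmath)\le3\varepsilon$. As $\varepsilon$ was arbitrary, $\mathrm E_P\rho_{\mathbf n'}(\hat\jmath)\to0$.

Again by (10), for $j\le J_n$,
$$\mathrm E_{\mathbf n'}\big(\mu_j(V^{(j)})-\alpha\big)^+\le\gamma_n+\rho_{\mathbf n'}(j)+(\mathrm E_P\varphi_{\mathbf n'}-\alpha)^+.$$
The last term tends to zero by (9). Since $\hat\jmath$ is independent of the main sample, the second inequality in (4) shows that
$$\mathrm E_P(\varphi_{\mathbf n'}-\widetilde\psi)^+\le\Big(1+\frac1{\bar\alpha}\Big)\mathrm E_P\rho_{\mathbf n'}(\hat\jmath)+\frac{3\gamma_n+(\mathrm E_P\varphi_{\mathbf n'}-\alpha)^+}{\bar\alpha}\to0.\tag{13}$$

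**Step 4: Detecting departures from $\mathcal H$.** Enumerate $\mathcal G=\{g_1,g_2,\dots\}$, rescaled so that $|g_j|\le1$. Arrange the detection sample in pairs $(A_s,A_s')$, $s=1,\dots,N$, and put
$$Q_s=\sum_j2^{-j}g_j(A_s)g_j(A_s').$$
The sum runs over the kernels whose degrees are all at most $N$, each evaluated on the first observations of the data set. The $Q_s$ are i.i.d. in $[-1,1]$ with mean $q_n=\sum_j2^{-j}(Pg_j)^2$, summed over the same indices. Thus $q_n=0$ on $\mathcal H$, while $\liminf q_n>0$ for $P\notin\mathcal H$.

Toss $N$ conditionally independent coins with success probabilities $(1+Q_s)/2$. Let $\tau$ be the conditional probability, given the data, of more than $N/2+N^{3/4}$ successes. Unconditionally, the number of successes is binomial with parameters $N$ and $(1+q_n)/2$. On $\mathcal H$, the mean of $\tau$ is therefore a known number $\varepsilon_n\le1/2$ with $\varepsilon_n\to0$. Outside $\mathcal H$, it tends to one. Put
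$$D=\frac{\tau-\varepsilon_n}{1-\varepsilon_n}\in[-2\varepsilon_n,1].$$
For $P\in\mathcal H$, we have $\mathrm E_PD=0$ and hence $\mathrm E_P|D|\le4\varepsilon_n$. For $P\notin\mathcal H$, we have $\mathrm E_P|D-1|\to0$.

**Step 5: The final test.** The statistic $\widetilde\psi+D(\varphi_{\mathbf n'}-\widetilde\psi)$ lies in $[-2\varepsilon_n,1+2\varepsilon_n]$. By (6),
$$\psi_n=\alpha+\frac{\widetilde\psi+D(\varphi_{\mathbf n'}-\widetilde\psi)-\alpha}{1+2\varepsilon_n/\bar\alpha}$$
takes values in $[0,1]$. Since $D$ is independent of $(\widetilde\psi,\varphi_{\mathbf n'})$, equation (12) shows that $\psi_n$ is exact on $\mathcal H$.

If $P\notin\mathcal H$, then $\mathrm E_P|\psi_n-\varphi_{\mathbf n'}|\to0$, and (9) proves part 1. Under the conditions of part 2, $\mathrm E_P|\psi_n-\widetilde\psi|\to0$, so (9) and (13) give $\mathrm E_P(\varphi_n-\psi_n)^+\to0$. The last claim follows from
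$$\mathrm E_P|\varphi_n-\psi_n|=2\,\mathrm E_P(\varphi_n-\psi_n)^++\alpha-\mathrm E_P\varphi_n.\qquad∎$$

### Proof of Theorem 2

Suppose that $f\in\mathbb S_P(\mathcal G_{\mathcal H})$. Then $f\in\mathbb S_P(\mathcal G)$ for some countable $\mathcal G\subset\mathcal G_{\mathcal H}$. By Lemma 1, the test $\mathbb 1\{G_{\mathbf n}f>z\}$ is $\mathbb S_P(\mathcal G)$-regular at $P$ with limiting size $\alpha$. Theorem 1 provides an equivalent test that is exact on $\mathcal H(\mathcal G)\supset\mathcal H$.

Conversely, let $\psi_n$ be as in the first statement. Then $g_n=\psi_n-\alpha$ is a kernel in $\mathcal G_{\mathcal H}$. Let $u\in\mathbb L_P$ vanish outside its $i$th component. By the definition of $\dot g_n$,
$$\mathrm E_P[g_n\,G_{\mathbf n}u]=\frac{\sqrt n}{n_i}P_i(\dot g_{n,i}u_i)=\frac{\kappa_in}{n_i}\,\langle n^{-1/2}\dot g_n,u\rangle.$$
The variables $G_{\mathbf n}u$ are centered and bounded in $L^2$. By the Cauchy–Schwarz inequality and the assumed equivalence, the left side equals
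$$\mathrm E_P\big[\mathbb 1\{G_{\mathbf n}f>z\}\,G_{\mathbf n}u\big]+o(1).$$
The bivariate central limit theorem and uniform integrability show that this converges to $\Phi'(z)\langle f,u\rangle$.

By linearity, $\langle n^{-1/2}\dot g_n,u\rangle\to\Phi'(z)\langle f,u\rangle$ for every $u\in\mathbb L_P$. Any $u$ orthogonal to all $\dot g_n$ is therefore orthogonal to $f$. Hence $f\in\mathbb S_P(\{g_n\}_n)\subset\mathbb S_P(\mathcal G_{\mathcal H})$. ∎

### Proof of Theorem 3

Apply Theorem 1 to each pair $(\mathcal G_{\mathcal T},\varphi_{\mathcal T})$, and call the resulting tests $\psi_{\mathcal T}$. With an independent uniform variable $U$, define
$$\delta^*_{\mathcal T}=\delta_{\mathcal T}\,\mathbb 1\{U\varphi_{\mathcal T}\le\psi_{\mathcal T}\}.$$
Let $R^*$ be the rejection set of the corresponding closed procedure. Then $R^*\subset R$ and
$$\mathrm E[\delta^*_{\mathcal T}\mid\text{data}]=\min\{\varphi_{\mathcal T},\psi_{\mathcal T}\}.$$

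The event in (5) is empty unless $\mathcal T=\{\ell:P\in\mathcal E_\ell\}$ is nonempty, and it then implies $\delta^*_{\mathcal T}=1$. Its probability is therefore at most $\mathrm E_P\psi_{\mathcal T}=\alpha$. Moreover,
$$\Pr(R^*\ne R\mid\text{data})\le\sum_{\mathcal T}(\varphi_{\mathcal T}-\psi_{\mathcal T})^+.$$
Under the stated conditions, the right side tends to zero in probability by Theorem 1. It is a bounded function of the data, so its expectation tends to zero under $P$ and under all contiguous alternatives. ∎

### Proof of Corollary 1

Let $\mathcal G_\ell$ be the kernels (1) for $(I_\ell,T_\ell)$, and let $P$ satisfy Assumption 1. If $\theta_\ell=0$, then $\sqrt n\,\widehat\theta_\ell=G_{\mathbf n}f_\ell+o_P(1)$, where
$$f_{\ell,i}=H_{\ell i}\,u_{\ell,Q_{\ell i}}\circ T_\ell\quad(i\in I_\ell),\qquad f_{\ell,i}=0\quad(i\notin I_\ell).$$
If $P\in\mathcal E_\ell$, the function $u_{\ell,Q_{\ell i}}$ does not depend on $i$. Since $\sum_iH_{\ell i}=0$, equation (2) then places every coordinate of $f_\ell$ in $\mathbb S_P(\mathcal G_\ell)$.

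Fix $\mathcal T$. If some $W_\ell$ with $\ell\in\mathcal T$ tends to $+\infty$, then $\varphi_{\mathcal T}\to1$, so this test is regular. Otherwise, we may discard the indices with $W_\ell\to-\infty$. If none remain, then $\varphi_{\mathcal T}\to0$, which is again regular.

For the remaining indices, items 2 and 3 and the continuous mapping theorem show that $\delta_{\mathcal T}$ equals $\mathbb 1\{(\sqrt n\,\widehat\theta_\ell)_\ell\in C\}$ with probability tending to one, where
$$C=\{(x_\ell)_\ell:w_\ell(x_\ell,\Gamma)>c_{\ell,\mathcal T}\text{ for some }\ell\}.$$
By the same two items, $\partial C$ is a null set for the Gaussian limit. Lemma 1 shows that $\varphi_{\mathcal T}$ is regular. If $P\in\bigcap_{\ell\in\mathcal T}\mathcal E_\ell$, it is even $\mathbb S_P(\mathcal G_{\mathcal T})$-regular, and item 4 bounds its limiting size.

Theorems 3 and 1 now give the claims on $R^*$ and on the exact local tests. Asymptotic FWER control for the parameter hypotheses follows from $R^*\subset R$ and item 4, applied to $\mathcal T=\{\ell:\theta_\ell=0\}$. ∎

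### Proof of Corollary 2

Let $\mathcal G_\ell$ consist of the kernels $\Pr(p_\ell\le\frac12\mid\text{data})-\frac12$, one for each size vector. Then $\mathcal H_\ell\subset\mathcal E_\ell:=\mathcal H(\mathcal G_\ell)$.

We estimate the thresholds by subsampling [28]. Evaluate $\min_{\ell\in\mathcal T}p_\ell$ on $\lfloor\sqrt n\rfloor$ disjoint data sets of size $(\lfloor n_i/\sqrt n\rfloor)_i$, with independent randomizations. Let $\widehat t_{\mathcal T}$ be the empirical $\alpha$-quantile of these values, truncated to $[\alpha/L,\alpha]$. If a subsample size is zero, set $\widehat t_{\mathcal T}=\alpha/L$. Define
$$\delta_{\mathcal T}=\mathbb 1\Big\{\min_{\ell\in\mathcal T}p_\ell\le\widehat t_{\mathcal T}\Big\},$$
and apply Theorem 3. The resulting procedure controls the FWER for the $\mathcal E_\ell$, and hence for the $\mathcal H_\ell$, at all sample sizes.

Let $P$ satisfy Assumption 2. If some $p_\ell$ with $\ell\in\mathcal T$ tends to zero, both $\delta_{\mathcal T}$ and the oracle decision tend to one. If all of them tend to one, both decisions tend to zero.

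In the remaining case, $\min_{\ell\in\mathcal T}p_\ell$ converges in law to $1-\Phi(\max_{\ell\in\mathcal T\cap\mathcal T_0}Z_\ell)$, with jointly Gaussian standard normal $Z_\ell$. This law has no atoms, and its support is an interval. Its $\alpha$-quantile is therefore unique, and it lies in $[\alpha/L,\alpha]$. Thus $\widehat t_{\mathcal T}\xrightarrow{P}t_{\mathcal T}(P)$, and $\delta_{\mathcal T}$ equals the oracle decision with probability tending to one. By Lemma 1, $\varphi_{\mathcal T}$ has limiting size $\alpha$ and is regular with respect to the span of the $f_\ell$, $\ell\in\mathcal T\cap\mathcal T_0$.

It remains to check the subspace condition of Theorem 3. If $P\in\mathcal E_\ell$, then $\Pr_P(p_\ell\le\frac12)=\frac12$ for all sample sizes, which forces $\ell\in\mathcal T_0$. The tests $\Pr(p_\ell\le\frac12\mid\text{data})$ are exact on $\mathcal E_\ell$ at level $\frac12$, and they are equivalent at $P$ to $\mathbb 1\{G_{\mathbf n}f_\ell>0\}$. The last statement of Theorem 2 gives $f_\ell\in\mathbb S_P(\mathcal G_\ell)$, as required. ∎

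### Proof of Theorem 4

Exactness follows from Proposition 1 by conditioning on $Y_1,\dots,Y_{B_0}$.

For the second claim, $C$ denotes constants depending only on $\alpha$, $\sigma$ and $\chi$, and all estimates are uniform over the stated laws. Put $\rho=\Lambda B^{-1/7}$. The growth condition implies
$$\rho\sqrt\Lambda\to0\qquad\text{and}\qquad t\sqrt\Lambda\to0.$$

The usual bounds for the logarithm of a sum of exponentials give
$$\mathbb 1\{\|x\|_\infty\ge c+t\}\le h_c(x)\le\mathbb 1\{\|x\|_\infty>c-t\}.\tag{14}$$
Direct differentiation shows that, for $j\le3$, the absolute values of all $j$th-order partial derivatives of $h_c$ sum to at most $C\Lambda^{j-1}t^{-j}$. Hence $\eta\le C\Lambda^2t^{-3}B^{-1/2}=C\rho^2$. Gaussian interpolation also gives
$$\sup_c|\mu_c(V_1)-\mu_c(V_2)|\le C\Lambda t^{-2}\|V_1-V_2\|_{\max}$$
for any two covariance matrices.

Hoeffding's maximal inequality and $\|\mathrm EY_1\|_\infty\le B^{-1/4}$ imply
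$$\mathrm E\|\widehat\Sigma-\Sigma\|_{\max}+\mathrm E\|V-\Sigma\|_{\max}\le C\Big(\sqrt{\Lambda/B_0}+B_0/B+B^{-1/2}\Big)\le CB^{-2/7}.$$
Since $\mu_{\widehat c}(\widehat\Sigma)=\alpha$, it follows that
$$\mathrm E|\mu_{\widehat c}(V)-\alpha|+\mathrm E|\mu_{\widehat c}(\Sigma)-\alpha|\le C\rho.\tag{15}$$
By (4), $\mathrm E|\psi-h_{\widehat c}(S)|\to0$.

Next we compare $\widehat c$ with $c(\Sigma)$. Let $K(x)=\Phi^{-1}(\Pr(\|Z_\Sigma\|_\infty\le x))$. All variances are at most one, so the Gaussian isoperimetric inequality [5] gives $K(x+s)\ge K(x)+s$ for $s\ge0$. With $e=|\mu_{\widehat c}(\Sigma)-\alpha|$, inequality (14) yields, whenever $e\le\bar\alpha/2$,
$$K(\widehat c+t)\ge\Phi^{-1}(1-\alpha-e),\qquad K(\widehat c-t)\le\Phi^{-1}(1-\alpha+e).$$
Since $K(c(\Sigma))=\Phi^{-1}(1-\alpha)$, we obtain $|\widehat c-c(\Sigma)|\le t+Ce$ on this event. By (15), $|\widehat c-c(\Sigma)|=o_P(\Lambda^{-1/2})$.

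The vectors $S$ and $\sqrt B\,\bar Y$ have the same mean, and the maximal inequality gives
$$\mathrm E\|S-\sqrt B\,\bar Y\|_\infty\le C\sqrt{\Lambda B_0/B}\le C\rho\,\Lambda^{-1/2}.$$
By (14), there is thus a deterministic sequence $s_B=o(\Lambda^{-1/2})$ with the following property. Up to an event of vanishing probability, $h_{\widehat c}(S)$ equals $\mathbb 1\{\sqrt B\|\bar Y\|_\infty>c(\Sigma)\}$ unless
$$\big|\sqrt B\|\bar Y\|_\infty-c(\Sigma)\big|\le s_B.\tag{16}$$

We finish with two published bounds, both valid for arbitrary correlations.

- For i.i.d. vectors in $[-1,1]^L$ with variances at least $\sigma^2$, the probabilities that $\sqrt B(\bar Y-\mathrm EY_1)$ and $Z_\Sigma$ assign to any hyperrectangle differ by at most $C(\log^5(LB)/B)^{1/4}$ [8, Theorem 2.1].
- By Nazarov's inequality [7, Lemma A.1], applied to $(Z_\Sigma,-Z_\Sigma)$, moving all faces of a hyperrectangle outwards by $s$ increases its probability under $Z_\Sigma$ by at most $Cs\sqrt\Lambda$.

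The probability of (16) is therefore at most $Cs_B\sqrt\Lambda+C(\log^5(LB)/B)^{1/4}$, which tends to zero. ∎
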